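# Minimax Estimation of Additive Boundaries With a Growing Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform estimation of an additive boundary with $d$ components of Hölder smoothness $s$ from $n$ observations. The boundary, the input densities and the efficiency density are bounded above and away from zero. When the inputs and the efficiency are mutually independent, we show that for large $n$ and every $d$ the minimax risk is, up to constants free of $n$ and $d$,
$$\min\Big\{1,\ d\Big(\frac{\log n}{n}\Big)^{\frac{s}{s+1}}\max\Big(1,\frac d{d_n}\Big)^{\frac{s}{2s+2}}\Big\},\qquad d_n=(\log n)^{\frac{2s}{2s+1}}.$$
Thus the problem behaves like $d$ separate univariate problems only while $d=O(d_n)$. The same rate is minimax for dependent inputs whose joint density is bounded above and below, with or without monotonicity and concavity. This extension requires that $s>2$, that $d$ is at most a small power of $n$, and that the efficiency is independent of the inputs with a Lipschitz density. For fixed $d$, the rate is the square of the bound of Fang, Xue, Martins-Filho, and Yang (2020).

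**Keywords:** Extreme regression quantile; Minimax rate; Oracle property; Polynomial spline

## 1. Introduction

Recovering the upper edge of a set from points scattered inside it is a classical problem in statistics and efficiency analysis. When the density of the data jumps at the edge, the edge can be estimated faster than a regression function of the same smoothness. The minimax theory goes back to Korostelev and Tsybakov (1993) and Härdle, Park, and Tsybakov (1995), and Jirak, Meister, and Reiß (2014) treated adaptation. For smoothness $s$, Drees, Neumeyer, and Selk (2019) obtained the uniform rate $(\log n/n)^{s/(s+1)}$ with one input. Selk, Tillier, and Marigliano (2021) obtained $(\log n/n)^{s/(s+d)}$ with $d$ inputs.

Additivity is the usual remedy for this deterioration with $d$. Building on Martins-Filho and Yao (2007) and Wang, Xue, and Yang (2020), Fang et al. (2020) studied the model
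$$Y_i=g(\mathbf X_i)R_i,\qquad g(\mathbf x)=g_0+\sum_{l=1}^d g_l(x_l),\tag{1}$$
with inputs $\mathbf X_i\in[0,1]^d$ and unobserved efficiencies $R_i\in[0,1]$. Their main result, Theorem 2, concerns fixed $d$, splines of degree $p\le3$, and strictly monotone or strictly concave components of smoothness $s=p+1$. With $N_n$ knots it gives the uniform error $O_p(N_n\sqrt{\log n/n}+N_n^{-s})$, which is at best of order $(\log n/n)^{s/(2s+2)}$.

In this article we find the optimal rate as a function of both $n$ and $d$, in the two settings described in the abstract. Our estimator differs from theirs. It obeys the shape constraints, may have any spline degree, and does not need the constraints to be strict. For fixed $d$ it squares their bound. The main finding is a transition at $d_n=(\log n)^{2s/(2s+1)}$, beyond which no estimator can estimate all components as accurately as if the others were known. By contrast, oracle results for regular additive regression allow many more components (Wahl 2014; Gregory, Mammen, and Wahl 2021).

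Three works on nonregular errors are close to ours. Baraud, Birgé, and Sart (2017) obtained fast rates in integrated losses over general function classes. Yi and Neykov (2021) studied the effect of dimension in linear regression with uniform noise. Compton and Schramm (2026, Lemma E.3) quantified the information lost when a uniform law is blurred by independent Gaussian noise. In our problem the blur comes from unknown components that all observations share, and showing that it acts like smooth noise is the main step of the lower bound.

Several tools are borrowed. Following a spline quantile fit by a local polynomial fit is the scheme of Horowitz and Lee (2005). Quantile levels tending to the extremes were studied by Chernozhukov (2005). Our random rounding is modeled on margin arguments such as that of Schapire et al. (1998). The two-copy computation of a characteristic function follows Diaconis and Freedman (1984), and inequality (20) is a discrete relative of that of Glaeser (1963).

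Section 2 introduces the rates, and Section 3 gives the estimator and the theorems. Section 4 treats multiplicative boundaries, Section 5 discusses implementation, and Section 6 concludes. Proofs are in the Appendix.

## 2. Additive Boundary Model

We observe $n\ge3$ independent copies of $(\mathbf X,Y)$ from (1). Each component may carry a known shape constraint: nondecreasing, concave, or both. Write $\operatorname{osc}f=\sup f-\inf f$. Every additive function satisfies
$$\sum_{l}\operatorname{osc}f_l=\operatorname{osc}f\le2\|f\|_\infty,\tag{2}$$
so the uniform error of an additive estimator controls the sum of the uniform errors of its centered components.

Fix $s>0$ and put $k=\lceil s\rceil$, $L=\log n$ and $d_n=L^{2s/(2s+1)}$. Define
$$r_0=\Big(\frac Ln\Big)^{\frac s{s+1}},\qquad r=r_0\max\Big(1,\frac d{d_n}\Big)^{\frac s{2s+2}},\qquad \eta=r_0\max\Big(1,\frac d{d_n}\Big)^{\frac{2s+1}{2s+2}}.$$
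Equivalently,
$$\eta=\max\big\{r_0,\ \sqrt d\,(\sqrt d/n)^{s/(s+1)}\big\},\qquad r^{2+1/s}=\eta L/n.\tag{3}$$
Since $r_0$ is the univariate rate, we call $dr_0$ the oracle rate.

The intuition for (3) is that the errors in all components blur the edge over a width $\eta$. A shift of size $t\le\eta$ then carries information $t^2/\eta$ per observation, instead of $t$. A bump of height $r$ and width $r^{1/s}$ can be located only if $nr^{2+1/s}/\eta$ is at least of order $L$.

## 3. Methodology and Theory

### 3.1. Methodology

Let $K\ge4$ be the bound in the assumptions below, and let $A_1,A_2$ be tuning constants. Set
$$a=\eta/\sqrt d,\qquad N=\lceil a^{-1/s}\rceil,\qquad M=\lceil r^{-1/s}\rceil,\qquad\kappa=A_2\eta .$$
If $dr>1$ or $\kappa\ge1$, put $\widehat g\equiv1$. Otherwise split the sample into two halves, with averages $\mathbb P_1$ and $\mathbb P_2$. The check function is $\rho_\tau(z)=z_+-(1-\tau)z$.

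**Step 1 (pilot).** Let $B_1,\dots,B_{N+k-1}$ be the B-splines of degree $k-1$ with knots $N^{-1}\mathbb Z$ that are active on $[0,1]$. Let $\mathcal F$ consist of the functions $f=\beta_0+\sum_{l,j}\beta_{lj}B_j(x_l)$ with
$$|\Delta^k\beta_{lj}|\le A_1a,\qquad\sum_l\max_j|\beta_{lj}|\le A_1,$$
where $\Delta$ is the difference in $j$. Let $\widetilde g=\widetilde\beta_0+\sum_l\widetilde g_l$ minimize $\mathbb P_1\rho_{1-\eta}(Y-f(\mathbf X))$ over $\mathcal F$.

**Step 2 (backfitting).** Put $Y_{-l}=Y-\widetilde g(\mathbf X)+\widetilde g_l(X_l)$, and divide $[0,1]$ into $M$ equal intervals. On each interval $I$, let $\check g_l$ minimize
$$\mathbb P_2\,1_I(X_l)\,\rho_{1-\kappa}\big(Y_{-l}-Q(X_l)\big)\tag{4}$$
over polynomials $Q$ of degree less than $k$.

**Step 3 (location).** Let $\check g_0$ be a sample $(1-\kappa)$-quantile of $Y_i-\sum_l\check g_l(X_{il})$, and set $\check g=\check g_0+\sum_l\check g_l$.

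**Step 4 (shape).** Fix any degree $p\ge1$. Consider the additive splines of degree $p$ on $n$ equal subintervals that take values in $[1/K,K]$ and obey the shape constraints. Let $\widehat g$ be one closest to $\check g$ in the uniform norm.

For dependent inputs we also use a *weighted version*. Let $\mathcal T$ consist of zero and the functions
$$T(\mathbf x)=M1_I(x_l)v(x_l)\Big\{\bar F\Big(\frac{\widetilde g(\mathbf x)-\widetilde g_l(x_l)+Q(x_l)}{f(\mathbf x)}\Big)-\kappa\Big\}$$
that satisfy
$$\|T\|_\infty\le\sqrt L\,Md\,r^{1-1/s},\qquad\int|T|\,d\mathbf x\le\sqrt L\,\eta.\tag{5}$$
Here $l$ and $I$ are arbitrary, and $v,Q$ are polynomials of degree less than $k$ with $|v|\le1$ and $|Q|\le n$ on $I$. The function $f$ is any boundary allowed by (A3) below, and $\bar F$ is any survival function of $R$ allowed by (A2) and (A4\*). Choose weights $w_i\in[1/K,K]$ minimizing $\sup_{T\in\mathcal T}|\mathbb P_2wT-\int T\,d\mathbf x|$, and multiply the summands of (4) by $w_i$. The weights do not use the responses of the second half.

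### 3.2. Asymptotic Properties

We use the following assumptions.

**A1** There is a product probability measure $\nu$ on $[0,1]^d$ with marginal densities in $[1/K,K]$ such that the density of $\mathbf X$ with respect to $\nu$ lies in $[1/K,K]$.

**A2** The conditional density of $R$ given $\mathbf X$ lies in $[1/K,K]$ on $[0,1]$.

**A3** $1/K\le g\le K$. For every $l$, $|g_l^{(j)}|\le K$ for $1\le j<k$, and $|g_l^{(k-1)}(x)-g_l^{(k-1)}(y)|\le K|x-y|^{s-k+1}$.

**A4** $\mathbf X$ has law $\nu$, and $R$ is independent of $\mathbf X$.

**A4\*** $\nu$ is Lebesgue measure, and $R$ is independent of $\mathbf X$ with a density that is $K$-Lipschitz on $[0,1]$.

Assumption (A1) includes the design condition of Fang et al. (2020), and (A3) includes their smoothness condition with $s=p+1$. We make explicit that $g$ is bounded away from zero. They state their density condition for the marginal law of $R$, while (A2) is conditional. This makes no difference under independence, and some conditional requirement is needed for $g$ to be the edge of the support at every input.

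Throughout, $c$, $C$ and $n_0$ depend only on $(s,K,p)$, never on $n$ or $d$. The tuning constants are chosen sufficiently large in terms of $(s,K)$, first $A_1$ and then $A_2$. We write $\|\cdot\|_1$ for the norm of $L^1(\nu)$.

**Lemma 1.** Suppose (A1)–(A3) hold, $dr\le1$ and $n\ge n_0$. Then $\|\widetilde g-g\|_1\le C\eta$ with probability at least $1-Cn^{-2}$.

**Theorem 1.** Suppose (A1)–(A3) hold. For all $n\ge3$ and $d\ge1$, each of the following bounds holds with probability at least $1-1/n$, and also in expectation.

(i) $\|\widehat g-g\|_\infty\le C\min(1,d\eta)$.

(ii) Under (A4), $\|\widehat g-g\|_\infty\le C\min(1,dr)$.

(iii) Under (A4\*), if $s>2$ and $d^5r^{1-2/s}\le1$, the weighted version satisfies $\|\widehat g-g\|_\infty\le Cdr$.

For large $n$, the range in (iii) contains all $d\le n^c$. For fixed $d$, part (i) needs no independence and gives the rate $r_0$, where Fang et al. (2020) have at best $\sqrt{r_0}$.

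Their theorem also covers the $\tau$-quantile $\mu_{R_\tau}$ of $R$ and the centered functions $m_{l,\tau}=\mu_{R_\tau}g_l$. The ratios $Y_i/\widehat g(\mathbf X_i)$ differ from $R_i$ by at most $K\|\widehat g-g\|_\infty$. For fixed $d$, their sample $\tau$-quantile therefore estimates $\mu_{R_\tau}$ within $O_p(n^{-1/2}+r_0)$. Multiplying it by the empirically centered $\widehat g_l$ estimates $m_{l,\tau}$ uniformly at the same rate. In their range $s\ge2$, this rate is $n^{-1/2}$.

**Theorem 2.** Let $\mathbf X$ and $R$ be independent and uniformly distributed. For all $n\ge n_0$ and $d\ge1$,
$$\inf_{\bar g}\ \sup_{g\text{ satisfying (A3)}}E\|\bar g-g\|_\infty\ge c\min(1,dr),$$
where the infimum is over all estimators. If $s\ge2$ and $dr^{1-2/s}\le c_0$, the bound also holds over boundaries with strictly increasing, strictly concave components. In that case $c$ and $n_0$ depend on $c_0$ as well.

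The two theorems give the following directly.

**Corollary 1.** Let $n\ge n_0$, and consider the minimax expected uniform error.

(a) Under (A1)–(A4), without shape constraints, it has order $\min(1,dr)$ for every $d$.

(b) Suppose $dr_0\to0$. Under (A1)–(A3), with or without (A4) and without shape constraints, it has the oracle order $dr_0$ if and only if $d=O(d_n)$.

(c) Under the conditions of Theorem 1(iii), it has order $dr$, with or without shape constraints.

In particular, in setting (a), the minimax risk tends to zero if and only if
$$d=o\Big(n^{\frac{2s}{3s+2}}(\log n)^{-\frac{2s(s+1)}{(2s+1)(3s+2)}}\Big).$$

## 4. Multiplicative Boundary Model

Fang et al. (2020) also consider boundaries for which $\log g$ is additive. In this model we keep $1/K\le g\le K$ and impose the smoothness and shape conditions on the components of $\log g$. We apply Steps 1–4 to $\log Y$, use the range $[-\log K,\log K]$ in Step 4, and exponentiate.

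**Theorem 3.** Parts (i) and (ii) of Theorem 1 and the first assertion of Theorem 2 hold in the multiplicative model. Hence so do parts (a) and (b) of Corollary 1.

## 5. Implementation

Steps 1 and 2 are linear programs, and Step 4 is a finite-dimensional convex problem. The weighted version serves to identify the minimax rate. We do not claim that its weights can be computed efficiently.

An unknown fixed $K$ can be handled by the method of Lepski (1990). Let $\widehat g^{K}$ be the estimator for an integer $4\le K\le L$. Let $\epsilon_K$ be its bound in Theorem 1, taken nondecreasing in $K$. Select the smallest $K$ such that $\|\widehat g^{K}-\widehat g^{K'}\|_\infty\le2\epsilon_{K'}$ for all larger $K'$ in this range. If the assumptions hold with an integer $K_0\le L$, they hold with every larger value. With probability at least $1-L/n$, the selected value is then at most $K_0$ and the error is at most $3\epsilon_{K_0}$.

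## 6. Conclusion

Additivity preserves the univariate rate for the components of a sharp boundary only up to about $(\log n)^{2s/(2s+1)}$ inputs. Beyond that point, in the settings of Corollary 1(a) and (c), the loss is exactly of order $(d/d_n)^{s/(2s+2)}$ until the risk becomes constant.

Under (A1)–(A3) alone the threshold is still sharp, but above it our bounds differ by a factor of at most $C\sqrt{d/d_n}$. The smoothness $s$ is taken as known. Like the theorem they improve, our results concern uncontaminated samples, and we make no claim about outliers.

## Appendix: Lemmas and Proofs

### A.1. Preliminaries

Theorem 1 is trivial if $dr>1$ or $n<n_0$, because $\widehat g$ and $g$ lie in $[1/K,K]$. Assume from now on that $dr\le1$ and $n$ is large. The definitions and (3) give
$$r_0\le r\le\eta,\quad a\le r,\quad na\ge n^{1/(s+1)},\quad dN\le2n\eta,\quad r^2\le\eta ML/n\le2r^2.\tag{6}$$
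Also $\eta^2=da^2\le r\le1$. Thus (3) yields $r\le(L/n)^{s/(2s+1)}$ and $\eta\le n^{-c}$. In particular $d,M,N\le n$.

"With high probability" (w.h.p.) means with probability at least $1-Cn^{-2}$. Components are centered under $\nu$. Put $o_l=\operatorname{osc}g_l$, so that $\sum_lo_l\le K$ by (2). The gap $\varepsilon=g(\mathbf X)-Y\ge0$ has a conditional density satisfying
$$f_{\varepsilon|\mathbf X}\le K^2\ \text{ everywhere},\qquad f_{\varepsilon|\mathbf X}\ge K^{-2}\ \text{ on }[0,1/K].\tag{7}$$

We use Bernstein's inequality in the following form. An average of $m$ independent variables bounded by $b$, with average variance $V$, lies within $C(\sqrt{Vz/m}+bz/m)$ of its mean with probability at least $1-2e^{-z}$. For variables in $[0,b]$ with mean $\mu$, the average then lies in
$$[\mu/2-Cbz/m,\ 2\mu+Cbz/m].\tag{8}$$
By (7) and (8), the sample $\eta$- and $\kappa$-quantiles of the $\varepsilon_i$ lie in $[0,C\eta]$ and $[0,C\kappa]$ w.h.p.

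We also use four standard facts about splines (de Boor 2001).

- **(S1)** The $B_j$ are nonnegative, sum to one, and have supports of length $k/N$.
- **(S2)** On each knot interval, the $k$ active coefficients of a spline are bounded by $C$ times the average of its absolute value there.
- **(S3)** Each $g_l$ is within $CN^{-s}$ of a spline in their span.
- **(S4)** Schoenberg's variation diminishing spline of degree $p$ on $n$ equal intervals preserves bounds, monotonicity and concavity. It approximates $g_l$ within $Cn^{-\min(s,1)}$.

### A.2. Proof of Lemma 1

*Approximation.* By (S3), choose centered splines $f_l^*$ with $\|f_l^*-g_l\|_\infty\le Ca$, and put $f^*=g_0+\sum_lf_l^*$. The coordinates are independent under $\nu$, so
$$\int(f^*-g)^2d\nu\le Cda^2=C\eta^2,\qquad\|f^*-g\|_\infty\le Cda.\tag{9}$$
On two adjacent knot intervals, $f^*_l$ is within $Ca$ of a Taylor polynomial of degree less than $k$. The B-spline coefficients of that polynomial have zero $k$th difference. By (S2), the coefficients of $f_l^*$ have $k$th differences at most $Ca$ and size at most $C(o_l+a)$. Hence $f^*\in\mathcal F$ when $A_1$ is large.

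*Random rounding.* The intercept $\widetilde\beta_0$ is a sample $(1-\eta)$-quantile of numbers that differ from $-\varepsilon_i$ by at most $K+A_1$. Hence $|\widetilde\beta_0|\le C$ w.h.p. We claim that w.h.p., for all $f\in\mathcal F$ with $|\beta_0|\le C$,
$$\mathbb P_1\{Y>f(\mathbf X)\}\ge c\|(g-f)_+\|_1-C\eta.\tag{10}$$

Round the coefficients of $f$, independently and without bias, to neighboring multiples of $a$. Call the result $f'=f+\xi$, and write $E'$ for expectation over the rounding. By (S1), $\xi(\mathbf x)$ is a sum of independent centered terms whose squared ranges total at most $(d+1)a^2\le2\eta^2$. Thus $E'|\xi(\mathbf x)|\le\eta$, and Hoeffding's lemma gives $E'e^{-\xi(\mathbf x)/\eta}\le e^{1/4}$.

Let $\psi(z)=1\{z>0\}-4e^{-|z|/\eta}$. For all $z$ and $\mathbf x$,
$$E'\psi(z-\xi(\mathbf x))\le1\{z>0\}.\tag{11}$$
For $z>0$ this is clear. For $z\le0$, the inequalities of Markov and Jensen bound the left side by $e^{z/\eta}(e^{1/4}-4/e)<0$.

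For each $l$, the rounded coefficients divided by $a$ form an integer sequence with bounded $k$th differences. Its first $k$ terms have at most $C/a$ possible values each. There are at most $(C/a)^kC^N\le e^{CN}$ such sequences. So $f'$ belongs to a fixed set of at most $e^{CdN}\le e^{Cn\eta}$ functions, all bounded by $C$ because $da\le1$.

For each of these functions, (7) gives
$$P(Y>f'(\mathbf X))\ge c\|(g-f')_+\|_1,\qquad Ee^{-|Y-f'(\mathbf X)|/\eta}\le2K^2\eta .$$
Apply (8) to both variables with $z=Cn\eta$ and take a union bound. W.h.p., for all $f'$,
$$\mathbb P_1\psi(Y-f'(\mathbf X))\ge c\|(g-f')_+\|_1-C\eta.$$
Taking $E'$, with (11) on the left and Jensen's inequality on the right, proves (10).

Put $h=\widetilde g-g$. The intercept is unconstrained, so $\mathbb P_1\{Y>\widetilde g(\mathbf X)\}\le\eta$. By (10), $\|h_-\|_1\le C\eta$.

*The positive part.* Let $S=\widetilde g-f^*$. Comparing the check losses of $\widetilde g$ and $f^*$ gives
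$$\eta\,\mathbb P_1S\le\mathbb P_1(Y-f^*(\mathbf X))_+ .$$
By (7) and (9), the variable on the right lies in $[0,Cda]$ and has mean at most $C\eta^2$. By (8) and (6), its average is w.h.p. at most $C\eta^2+CdaL/n\le C\eta^2$. Hence $\mathbb P_1S\le C\eta$.

Write $S=S_0+\sum_lS_l$ with centered $S_l=\sum_j\gamma_{lj}B_j$. The Marcinkiewicz–Zygmund inequality states that $\int(\sum_lS_l^2)^{1/2}d\nu\le C\|\sum_lS_l\|_1$. With (S2) and Cauchy–Schwarz, it gives
$$\sum_{l,j}|\gamma_{lj}|\le CN\sum_l\|S_l\|_1\le CN\sqrt d\,\|S\|_1.\tag{12}$$
Let $P$ also denote integration over a new observation. W.h.p., $|(\mathbb P_1-P)B_j(X_l)|\le C\sqrt{L/(nN)}$ for all $l,j$. Therefore
$$|(\mathbb P_1-P)S|\le C\sqrt{dNL/n}\,\|S\|_1\le C\sqrt{\eta L}\,\|S\|_1 .$$
Using (9) again,
$$\|h\|_1\le K(Ph+2Ph_-)\le C\eta+C\sqrt{\eta L}\,\|h\|_1 .$$
Since $\eta L\to0$ uniformly, the lemma follows. ∎

### A.3. The Backfitting Step

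**Lemma 2.** Assume (A1)–(A3), and condition on a first half for which $\|h\|_1\le C_1\eta$, where $C_1$ is the constant of Lemma 1. W.h.p., $\operatorname{osc}(\check g_l-g_l)\le C\eta$ for all $l$. In cases (ii) and (iii) of Theorem 1, the bound improves to $C(r+o_l\eta)$.

*Proof.* We have $Y_{-l}=g_l(X_l)+b_l-W_l$, where $b_l$ is a constant and $W_l=\varepsilon+(h-h_l)(\mathbf X)$. The function $h-h_l$ is the $\nu$-average of $h$ over $x_l$, so $\|h-h_l\|_1\le\|h\|_1$. By (A1),
$$E(|h-h_l|\mid X_l=x)\le b:=K^2C_1\eta .$$
Take $A_2\ge2$ so large that $\kappa\ge6K^2b$. Until $A_2$ is fixed below, constants other than $n_0$ do not depend on it.

*Conditional quantiles.* Let $F_x$ be the distribution function of $W_l$ given $X_l=x$. By (7), its density is at most $K^2$, and $F_x(z)\le K^2(z_++b)$. By (7) and Markov's inequality, its density is at least $1/(2K^2)$ on $[2b,1/K-2b]$. Its $\kappa$-quantile $q_l(x)$ therefore lies in $[2b+\kappa/(2K^2),\,3K^2\kappa]$, and for all real $z$,
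$$c\min(|z|,\kappa)\le\operatorname{sign}(z)\{F_x(q_l(x)+z)-\kappa\}\le K^2|z|.\tag{13}$$
In particular, $\operatorname{osc}q_l\le3K^2\kappa$.

Under (A4), $F_x(z)=E\,F_{1-R}\{(z-h+h_l)_+/g(x,\mathbf X_{-l})\}$, and $x$ enters only through the denominator. Hence $|F_x(z)-F_{x'}(z)|\le K^3o_l(z_++b)$. Taking $z=q_l(x')$ and using the lower bound on the density gives
$$\operatorname{osc}q_l\le Co_l\kappa\qquad\text{under (A4)}.\tag{14}$$

*The score.* Fix $l$, $I$, and a point $x_0$ that is the same for all $I$. Let $Q_0$ be a Taylor polynomial of degree $k-1$ of $g_l+b_l-q_l(x_0)$ on $I$, and put $Z=Q_0(X_l)-Y_{-l}$. For $x\in I$, the conditional $\kappa$-quantile of $Z$ has absolute value at most
$$\omega:=\operatorname{osc}q_l+Kr\le4K^2\kappa .$$
Set $\zeta=\sqrt{\kappa ML/n}$ and $t=A_3(\omega+\zeta)$, with $A_3\ge4$ to be chosen. By (6),
$$r\le\zeta\le\sqrt{2A_2}\,r\le\kappa\sqrt{2/A_2},\qquad t\le5K^2A_3\kappa .$$
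For polynomials $v$ of degree less than $k$ with $\sup_I|v|=1$, define
$$\Gamma(v)=M\,\mathbb P_2\big[1_I(X_l)v(X_l)\big(1\{Z\le tv(X_l)\}-\kappa\big)\big].$$
Along $Q=Q_0-\lambda v$, the criterion (4) is convex in $\lambda$ and has subgradient $\Gamma(v)/M$ at $\lambda=t$. So if $\Gamma(v)>0$ for all $v$, every minimizer is within $t$ of $Q_0$ on $I$.

By Markov's polynomial inequality, $|v|\ge1/2$ on a subinterval of length $c/M$. There, (13) shows that the conditional mean of the bracket is at least $c\min(t,\kappa)$. This conditional mean can be negative only where $t|v|\le\omega$, and is then at least $-2K^2\omega^2/t$. Since $\omega^2/t\le4K^2\min(t,\kappa)/A_3$, for large $A_3$ we obtain
$$E\Gamma(v)\ge c\min(t,\kappa).\tag{15}$$

Take a $1/n$-net of the polynomials $v$ with at most $(Cn)^k$ elements. The summands of $\Gamma(v)$ are bounded by $M$ and, by (13), have variance at most $CA_3M\kappa$. Also $ML/n=\zeta^2/\kappa\le\zeta$. By Bernstein's inequality, w.h.p. $|\Gamma-E\Gamma|\le C\sqrt{A_3}\,\zeta$ on the net, for all $l$ and $I$.

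If $v'$ is the net point nearest to $v$, then
$$|\Gamma(v)-\Gamma(v')|\le M/n+M\,\mathbb P_2\{X_l\in I,\ |Z-tv'(X_l)|\le1/n\}.$$
By (7) and (8), this is w.h.p. at most $CML/n\le C\zeta$, uniformly. Therefore
$$\inf_v\Gamma(v)\ge c\min(t,\kappa)-C\sqrt{A_3}\,\zeta .$$
Now $t\ge A_3\zeta$ and $\kappa\ge\zeta\sqrt{A_2/2}$. Fixing first $A_3$ and then $A_2$ large makes the right side positive. Thus
$$\operatorname{osc}(\check g_l-g_l)\le2(t+Kr)\le C(r+\operatorname{osc}q_l).$$
With (14), this proves the lemma for the unweighted estimator.

*The weighted version.* We first show that w.h.p. the chosen weights satisfy
$$\sup_{T\in\mathcal T}\Big|\mathbb P_2wT-\int T\,d\mathbf x\Big|\le Cr,\tag{16}$$
with $C$ independent of $A_2$ and $A_3$. It suffices to prove this for the feasible weights $w_i=1/f_X(\mathbf X_i)$, where $f_X$ is the density of $\mathbf X$. These weights are unbiased.

A bounded Hölder ball of order $s$ on $[0,1]$ has uniform-norm entropy at most $C\epsilon^{-1/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Cover the components of $f$ at accuracy $r/d$, and cover its intercept, $\bar F$, $v$ and $Q$ at accuracy $r$. The expression $\bar F(y/f)$ is Lipschitz in $y\in\mathbb R$ and $f\in[1/K,K]$. We obtain a net in $\mathcal T$ that approximates each $T$ within $CrM1_I(x_l)$ and has log-cardinality at most
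$$C\{d(d/r)^{1/s}+r^{-1/2}+L\}\le H:=Cd^{3/2}r^{-1/2}.$$
The restriction on $d$ gives $dr^{1-1/s}H\le C$. The variance of $wT$ is at most $K\|T\|_\infty\int|T|$. By (5), (6) and Bernstein's inequality, the deviation on the net is w.h.p. at most $C(\sqrt{M\eta L/n}+ML/n)\le Cr$. Since also $M\mathbb P_21_I(X_l)\le C$ for all $l,I$ w.h.p., (16) follows.

Now define $q_l$, $Q_0$ and $t$ using the model with the same $g$, $\widetilde g$ and law of $R$, but with uniform inputs. That model satisfies (A4), so (14) and (15) hold in it. Given the actual inputs, the weighted score has mean $\mathbb P_2wT$, where $T$ is formed from the true $g$, the true $\bar F$ and $Q=Q_0-tv$. Moreover, $\int T\,d\mathbf x$ is the left side of (15) in the uniform model.

To check that $T\in\mathcal T$, note that (7) gives
$$P(Z\le tv(X_l)\mid\mathbf X)\le K^2|h-h_l|+CA_3\kappa\qquad\text{on }\{X_l\in I\}.\tag{17}$$
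By (9) and (12), $\|h\|_\infty\le CN\sqrt d\,\eta\le Cdr^{1-1/s}$. Hence $\int|T|\le C\eta$ and $\|T\|_\infty\le CMdr^{1-1/s}$. Also $Q$ is bounded on $I$. So $T\in\mathcal T$ for large $n$.

By (16), the conditional mean of the score is at least $c\min(t,\kappa)-Cr$. By (17) and (8), its conditional variance is w.h.p. at most $CA_3M\kappa/n$ on the net of polynomials. Apply Bernstein's inequality conditionally on the inputs. The passage from the net to all $v$ is as before, since $w_i\le K$. As $r\le\zeta$, we recover the same lower bound for $\inf_v\Gamma(v)$, and we conclude by choosing $A_3$ and $A_2$ in the same order. ∎

### A.4. Proof of Theorem 1

Let $\Omega=\sum_l\operatorname{osc}(\check g_l-g_l)$. For some constant $\gamma$, $\|\sum_l\check g_l-g-\gamma\|_\infty\le\Omega$. The residuals in Step 3 are then within $\Omega$ of $-\varepsilon_i-\gamma$. So w.h.p. $|\check g_0+\gamma|\le\Omega+C\eta$, and
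$$\|\check g-g\|_\infty\le2\Omega+C\eta .$$
By (S4), the set in Step 4 contains a function within $Cdn^{-\min(s,1)}\le Cdr$ of $g$. Thus $\|\widehat g-g\|_\infty\le2\|\check g-g\|_\infty+Cdr$.

Lemmas 1 and 2 give $\Omega\le Cd\eta$ in case (i). In cases (ii) and (iii) they give $\Omega\le C(dr+K\eta)$, and $\eta\le\sqrt d\,r$. This proves the bounds in probability. The exceptional event adds at most $K/n\le Cdr$ to the expectation. ∎

### A.5. Proof of Theorem 2

It suffices to treat $dr\le1$. Indeed, $dr$ is at most one at $d=1$, and it increases by a factor of at most four when $d$ increases by one. If $dr>1$, we may therefore restrict to boundaries that depend on fewer coordinates, for which this quantity lies in $[1/4,1]$.

*A more informative experiment.* Suppose $g\ge1$ and we observe $Y'=g(\mathbf X)-\varepsilon$, with $\varepsilon$ standard exponential and independent of $\mathbf X$. If $Y'>1$, put $Y=Y'$ with probability $1/Y'$. In all other cases draw $Y$ uniformly from $[0,\max(Y',1)]$. For $1\le z\le g$,
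$$P(Y\le z\mid\mathbf X)=e^{z-g}+\int_z^ge^{y-g}\Big(1-\frac1y\Big)\frac zy\,dy=\frac zg,$$
and this distribution function is linear on $[0,1]$. So $Y$ follows (1) with uniform $R$. It is enough to prove the lower bound when $Y'$ is observed.

*The prior.* Let $\phi$ and $\chi$ be infinitely differentiable functions supported in $[0,1]$. Take $0\le\phi\le\max\phi=1$, and take $\chi\ne0$ with $|\chi|\le1$ and $\int\chi=0$. Put $d_0=\lfloor d/2\rfloor$, $\alpha_0=c_1a$ and $\alpha=c_2r$, where $c_1\le1/1500$ and $c_2\le c_1/2$. Define
$$G_\theta=\alpha_0\sum_{l\le d_0}\sum_{j=0}^{N-1}\theta_{lj}\chi(Nx_l-j),\qquad g=2+G_\theta-\alpha\sum_{l>d_0}\phi(Mx_l-J_l).$$
The $\theta_{lj}\in\{-1,1\}$ and $J_l\in\{0,\dots,M-1\}$ are independent and uniform. For small $c_1$, all these boundaries satisfy (A3) and lie in $[1,3]$.

Fix $l>d_0$. Reveal the other locations $J_{l'}$ and remove their bumps. Let $\mathbf X'$ denote the first $d_0$ inputs. The relevant data become $\mathbf X_i'$, $X_{il}$ and $W_i-u_i$, where
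$$W_i=G_\theta(\mathbf X_i')-\varepsilon_i,\qquad u_i=\alpha\phi(MX_{il}-J_l).$$
We will show that their mutual information with $J_l$ satisfies
$$\mathcal I\le Cc_2L.\tag{18}$$

If $d\le d_n$, reveal $\theta$ too. Lowering an observation by $t$ then has Kullback–Leibler divergence $t$ from the original law. So $\mathcal I\le n\alpha/M\le c_2nr_0^{1+1/s}=c_2L$.

Now let $d>d_n$, so that $d\ge2$. Put $\sigma=\alpha_0\sqrt{d_0}$ and $D=d_0N$. In this case $n\eta\le dN$ and $r/a=\sqrt{d_n}$. For large $n$, therefore,
$$c_1\eta/2\le\sigma\le c_1\eta,\qquad n\sigma\le3c_1D,\qquad\alpha_0\le\alpha\le\sigma .$$
For each $\theta$, Hoeffding's lemma gives $Ee^{\lambda G_\theta(\mathbf X')}\le e^{\lambda^2\sigma^2/2}$.

**Lemma 3.** Let $\mathcal D=(\mathbf X_i',W_i)_{i<n}$, and let $f$ be the conditional density of $W_n$ given $(\mathcal D,\mathbf X_n')$. For $0<t\le\alpha$,
$$E\,\mathrm{KL}\big(f(\cdot+t),f\big)\le C\alpha^2/\sigma,$$
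where $C$ depends only on $\chi$.

*Proof. Step 1: two posterior draws differ in many signs.* Let $f_0(y)$ equal $e^y/(1+\sigma)$ for $y\le0$ and $e^{-y/\sigma}/(1+\sigma)$ for $y>0$. For real $G$,
$$\int_{-\infty}^G\frac{e^{2(y-G)}}{f_0(y)}\,dy\le(1+\sigma)\big(e^{|G|}+|G|e^{|G|/\sigma}\big)\le(1+\sigma)\big(1+2\sigma e^{2|G|/\sigma}\big).$$
At $G=G_\theta(\mathbf X')$, the expectation is at most $(1+\sigma)(1+4e^2\sigma)\le e^{31\sigma}$.

Draw $\theta'$ from the posterior given $\mathcal D$, and let $\pi$ be the fraction of the $D$ signs on which $\theta'$ and $\theta$ differ. Consider a reference law under which the $W_i$ have density $f_0$ independently of everything else, while $\theta'$ is generated from $\mathcal D$ by the same rule, extended arbitrarily where undefined. Under that law $\theta'$ is independent of $\theta$, so $\{\pi<1/4\}$ has probability at most $e^{-D/8}$. Changing measure and applying Cauchy–Schwarz,
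$$P(\pi<1/4)\le\big(e^{31n\sigma}e^{-D/8}\big)^{1/2}\le e^{-D/32}.$$

*Step 2: Fourier decay.* Let $\mu$ be the conditional law of $G_\theta(\mathbf X_n')$ given $(\mathcal D,\mathbf X_n')$. For $\lambda\in\{0,1/\sigma\}$ and real $\xi$, we claim that
$$E\Big|\int e^{(\lambda+i\xi)y}\mu(dy)\Big|^2\le C\big(e^{-c\sigma^2\xi^2}+e^{-cd_0}\big).\tag{19}$$
The left side equals $E\exp\{\lambda(G_\theta+G_{\theta'})+i\xi(G_\theta-G_{\theta'})\}$, evaluated at $\mathbf X_n'$. This input is independent of $(\theta,\theta')$, so the integral over it factorizes across coordinates.

A cell where the signs agree contributes an average of at most $e^{2\lambda^2\alpha_0^2}\le e^{2/d_0}$. A cell where they differ contributes $\int_0^1e^{\pm2i\xi\alpha_0\chi}$, of modulus at most $1-c\min(\alpha_0^2\xi^2,1)$. The last bound holds because $\chi$ of a uniform variable is bounded and its law has an absolutely continuous part. The product thus has modulus at most
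$$e^2\exp\{-c\pi d_0\min(\alpha_0^2\xi^2,1)\}.$$
Step 1 now gives (19).

*Step 3: finite differences.* Put
$$S(y)=\mu[y,\infty),\qquad U(y)=\mu[y,y+t),\qquad V(y)=U(y)-U(y+t).$$
The function $U$ is the convolution of $\mu$ with $1_{(-t,0]}$. The function $e^{y/\sigma}V(y)$ is the convolution of $e^{y/\sigma}\mu(dy)$ with $e^{y/\sigma}(1_{(-t,0]}-1_{(-2t,-t]})$. Both kernels have squared $L^2$ norm at most $2t$. Their Fourier transforms are bounded by $t$ and $2t^2(\sigma^{-1}+|\xi|)$, respectively. Also $e^{-cd_0}\le Cd_0^{-3/2}\le C(\alpha/\sigma)^3$. Plancherel's theorem and (19) give
$$E\int U^2\le C\Big(\frac{t^2}\sigma+te^{-cd_0}\Big)\le\frac{C\alpha^2}\sigma,\qquad E\int e^{2y/\sigma}V^2\le C\Big(\frac{t^4}{\sigma^3}+te^{-cd_0}\Big)\le\frac{C\alpha^4}{\sigma^3}.$$

*Step 4: the upper tail.* Define $\Lambda(y)=\sup_{j\ge1}j^{-1}\sum_{i=0}^{j-1}|V(y+it)|$. Then $U(y+jt)\ge U(y)-j\Lambda(y)$, so
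$$S(y)=\sum_{j\ge0}U(y+jt)\ge\int_0^\infty\big(U(y)-z\Lambda(y)\big)_+dz .$$
With the convention $0/0=0$, it follows that
$$U(y)^2/S(y)\le2\Lambda(y).\tag{20}$$
The function $e^{y/\sigma}\Lambda(y)$ is bounded by the same maximal average formed from $e^{y/\sigma}|V(y)|$. The Hardy–Littlewood maximal inequality in $\ell^2$, applied on each coset of $t\mathbb Z$, gives $\int e^{2y/\sigma}\Lambda^2\le C\int e^{2y/\sigma}V^2$.

Let $y_0$ be a median of $\mu$. Use $S\ge1/2$ to its left, and use (20) and Cauchy–Schwarz to its right:
$$\int\frac{U^2}S\le2\int U^2+C\sqrt\sigma\,e^{-y_0/\sigma}\Big(\int e^{2y/\sigma}V^2\Big)^{1/2}.$$
We have $Ee^{-2y_0/\sigma}\le2Ee^{-2G_\theta(\mathbf X_n')/\sigma}\le2e^2$. Cauchy–Schwarz and Step 3 therefore give $E\int U^2/S\le C\alpha^2/\sigma$.

*Step 5: the divergence.* Since $f(y)=\int_{z\ge y}e^{y-z}\mu(dz)$,
$$0\le e^tf(y)-f(y+t)\le e^tU(y).$$
The measure $\mu$ is supported in $[-1/2,1/2]$, so $f(y)\ge cS(y)$ wherever $U(y)>0$. Bounding the Kullback–Leibler divergence by the chi-squared divergence,
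$$\mathrm{KL}\big(f(\cdot+t),f\big)\le2(e^t-1)^2+C\int U^2/S .$$
Taking expectations proves the lemma. ∎

*Proof of (18) for $d>d_n$.* Given $J_l$, the $u_i$ are independent with a common law that does not depend on $J_l$. Hence they are independent unconditionally. They are also independent of $(\mathbf X_i',W_i)_{i\le n}$, and $P(u_i\ne0)\le1/M$. The responses depend on $J_l$ and $(X_{il})_{i\le n}$ only through $\mathbf u$.

Write $\mathbb X'=(\mathbf X_i')_{i\le n}$. The chain rule and the independence of the $u_i$ give
$$\mathcal I\le I(\mathbf u;\mathbf W-\mathbf u\mid\mathbb X')\le\sum_iI(u_i;\mathbf W-\mathbf u\mid\mathbf u_{-i},\mathbb X')=n\,I(u_n;W_n-u_n\mid\mathcal D,\mathbf X_n').$$
The last mutual information is at most $E\,\mathrm{KL}(f(\cdot+u_n),f)$. By Lemma 3 and (3),
$$\mathcal I\le\frac{Cn\alpha^2}{M\sigma}\le\frac{Cc_2^2}{c_1}\cdot\frac{nr^{2+1/s}}\eta\le Cc_2L .$$

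*Completion.* Fano's inequality states that any estimator of $J_l$ errs with probability at least $1-(\mathcal I+\log2)/\log M$. Since $\log M\ge cL$, this is at least $1/2$ for small $c_2$ and large $n$.

Given $\bar g$, choose a boundary in the support of the prior that is nearest to it in the uniform norm, with locations $\widehat J_l$. This at most doubles the error. Each wrong location contributes $2\alpha$ to the oscillation in (2), so
$$\|\bar g-g\|_\infty\ge\frac\alpha2\,\#\{l>d_0:\widehat J_l\ne J_l\}.$$
The Bayes risk is thus at least $\alpha d/8=c_2dr/8$.

For the shape constrained assertion, the conditions $s\ge2$ and $dr^{1-2/s}\le c_0$ force $dr\le1$ for large $n$. Add the known function $(x_l-x_l^2/4)/d$ to every component. Its first derivative is at least $1/(2d)$, and its second derivative is $-1/(2d)$. The first two derivatives of each perturbation are bounded by
$$C(\alpha_0N^2+\alpha M^2)\le Cc_1r^{1-2/s}\le Cc_1c_0/d .$$
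For small $c_1$, all components are therefore strictly increasing and strictly concave, and (A3) holds with $1\le g\le4$. Adding a known function does not change the experiment with response $Y'$. ∎

### A.6. Proof of Theorem 3

The gap $\varepsilon=-\log R$ satisfies (7), and both $|\log g|$ and $\operatorname{osc}\log g$ are at most $K$. The proofs of Theorem 1(i) and (ii) use the form (1) only through these facts and (14). Under (A4), $W_l$ is now independent of $X_l$, so (14) holds with $\operatorname{osc}q_l=0$. Exponentiation multiplies the error by at most $K$.

For the lower bound, take $Y'$ and $g$ from Section A.5. Then $e^{Y'-2}=e^{g(\mathbf X)-2}R$ with $R$ uniform. The boundary $e^{g-2}$ lies in $[1/e,e]$ and belongs to the multiplicative model. Estimators may be truncated to this interval, on which the logarithm is Lipschitz, so the lower bound carries over. ∎
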